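# Closed forms for iterated Darboux transformations of birth–death processes with rational rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the Darboux transformation of a birth–death process on $\mathbb N_0$ can be iterated indefinitely in closed form. The rates are assumed to be eventually rational in the state $n$, and either unbounded or with a drift that does not tend to zero. We prove that the rates along an infinite chain of LU transformations, or of UL transformations, generate a field of transcendence degree $0$, $1$ or $\infty$ over $\mathbb C(n)$. The degree is finite exactly for two classes of processes, modelled on the $M/M/1$ queue and on the critical linear process. An infinite LU chain can have rational rates throughout exactly when the spectral measure is a Laguerre weight, with a mass at the origin allowed for integer exponent. Outside the two classes, infinitely many moments of the passage times of a conservative process are algebraically independent. Bounded rates with vanishing drift behave differently, and we do not classify them.

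**Keywords:** birth–death processes, Darboux transformations, difference Galois theory, Laguerre polynomials, passage times.

**2020 Mathematics Subject Classification:** 60J27, 42C05, 12H10, 33C45.

## 1. Introduction

A birth–death process on $\mathbb N_0$ is specified by its rates $\lambda_n$ and $\mu_n$. In many models of queues, populations and chemical reactions, these are rational functions of the state $n$.

Arcia-Manoleskos and Domínguez de la Iglesia [3] factor the generator into two bidiagonal matrices, in lower–upper (LU) or upper–lower (UL) order. They determine when exchanging the factors gives another birth–death generator, the *Darboux transform* (see [9] for discrete time). The new rates contain an indefinite sum. For the $M/M/1$ queue this sum is elementary. For the linear and quadratic rates studied in [4], incomplete beta functions and hypergeometric series appear.

Each further step requires another summation. We ask for which processes these summations stop producing new functions, so that finitely many sequences suffice to express all the iterated transforms. To avoid choosing a list of acceptable special functions, we use the transcendence degree over $\mathbb C(n)$ of the field generated by all the rates.

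Throughout, the initial rates are *rational*, meaning that they agree with rational functions of $n$ for all large $n$, and

$$\text{the rates are unbounded, or }\ \lambda_n-\mu_n\not\to0. \tag{1.1}$$

Under these assumptions, the main results are the following.

- For processes of *$M/M/1$ type* or *Laguerre type* (Definition 2.1), the rates of all iterated transforms are rational in $n$ and one further sequence. For every other process, every infinite LU or UL chain has infinite transcendence degree (Theorem 6.1).
- Some infinite LU chain has only rational rates if and only if the spectral measure is $Cx^\alpha e^{-x/c}dx+M\delta_0$, with $M=0$ or $\alpha\in\mathbb N_0$ (Theorem 6.2).
- Among polynomial rates, only constant rates and linear rates with equal slopes give a finite degree (Corollary 7.1).
- For conservative processes, the same alternative governs the moments of the passage time from $n$ to $n+1$ (Corollary 7.2).

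The iterated conservative LU transformation is Rutishauser's quotient-difference algorithm [14]. Rational Darboux transforms of the Laguerre recurrence were constructed in [8]. The closest classification we know is the solution of the Bochner–Krall problem by Castillo and Shapiro [6], whose list contains the measures of Theorem 6.2. Their hypothesis is a differential equation in the spectral variable, and we assume no such equation. Our reduction to a classical operator is in the spirit of Duistermaat and Grünbaum [7]. Lemma 5.2 adapts a standard factorization argument from the bispectral problem [5, 8].

We use the difference Galois theory of van der Put and Singer [13]. The parameterized theory of Hardouin and Singer [10] treats derivatives in a parameter as functions of that parameter. Here all derivatives are evaluated at the single value $x=0$, where additional relations can occur. Differential Galois theory has been applied to generating functions of birth–death processes in [2].

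Section 2 relates Darboux chains to a Riccati equation. Section 3 shows that a finite transcendence degree forces a formal solution with rational coefficients. Sections 4 and 5 analyze the two types, and Section 6 contains the main theorems. Examples and concluding remarks are in Sections 7 and 8.

## 2. Preliminaries

Let $\mathcal A$ be the generator with rates $\lambda_n>0$ $(n\ge0)$, $\mu_n>0$ $(n\ge1)$ and absorption rate $\mu_0\ge0$. Put

$$\pi_n=\frac{\lambda_0\cdots\lambda_{n-1}}{\mu_1\cdots\mu_n},\qquad \eta_n=\frac1{\lambda_n\pi_n},\qquad b_n=\lambda_n+\mu_n,\qquad a_n=\lambda_{n-1}\mu_n.$$

The polynomials $Q_n$ given by $Q_0=1$ and $-xQ=\mathcal AQ$ are orthogonal for a probability measure $\psi$ on $[0,\infty)$ [11]. We fix one such measure, without assuming uniqueness, and put $m(x)=\int(t-x)^{-1}d\psi(t)$.

The degree of a rational function is that of its numerator minus that of its denominator. Let $d=\deg b$, and call the rates *balanced* if $\lambda_n/\mu_n\to1$. Then (1.1) says that either $d\ge1$, or $d=0$ and the rates are unbalanced.

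Let $\mathcal S\supset\mathbb C(n)$ be the ring of *germs*, that is, complex sequences modulo equality for large $n$. Write $Tf(n)=f(n+1)$, $\Delta=T-1$ and $\nabla=1-T^{-1}$, so that $\mathcal A=\lambda\Delta-\mu\nabla$ on germs. An *operator* is a finite sum $\sum_i B_i(n)T^i$ with rational coefficients. Its *order* is the difference between the extreme exponents. An eventually nonzero germ $h$ is *hypergeometric* if $Th/h$ is rational.

We use three standard facts [1, 12].

- A rational function is a *shift quotient* $TF/F$, with $F$ rational, if and only if it tends to $1$ and its orders sum to zero on every class $\theta+\mathbb Z$.
- A rational function equals $\Delta F$, with $F$ rational, if and only if on every class its polar parts, translated to one point, sum to zero.
- Hypergeometric germs, no two of which have a rational quotient, are linearly independent over $\mathbb C(n)$.

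Finally, put $\mathcal L_{\alpha,\beta}=(n+\alpha)\Delta-(n+\beta)\nabla$.

**Definition 2.1.** The process is of *$M/M/1$ type* if $\lambda_n\to\lambda_\infty>0$, $\mu_n\to\mu_\infty>0$, and $m(x)$ is a rational function of $x$ and

$$\sqrt{(\lambda_\infty+\mu_\infty-x)^2-4\lambda_\infty\mu_\infty}.$$

It is of *Laguerre type* if $\mathcal AB=cB\mathcal L_{\alpha,\beta}$ for some nonzero operator $B$ and constants $c>0$, $\alpha$, $\beta$.

### 2.1. The field of solutions

A *solution* is a series $y\in\mathcal S[[x]]$ with $(\mathcal A+x)y=0$. The solutions form a free $\mathbb C[[x]]$-module of rank two, and the Casoratian of a suitable basis is $\eta$. Put $K=\mathbb C((x))$.

Let $\mathcal R_k\subset\mathcal S$ be generated over $\mathbb C(n)$ by $1/\eta$ and the coefficients of $1,x,\dots,x^{k-1}$ in all solutions, together with their shifts. By [13, Proposition 4.1], this is a Picard–Vessiot ring for the system of size $2k$ obtained by reducing the equation modulo $x^k$. Let $G_k$ be its group of $\mathbb C(n)$-automorphisms commuting with $T$. We use the following results of [13, Chapter 1]:

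- $G_k$ is a linear algebraic group, and $\operatorname{Spec}\mathcal R_k$ is a $G_k$-torsor.
- The elements of the total ring of fractions fixed by $G_k$ are those of $\mathbb C(n)$.
- The restriction map $G_{k+1}\to G_k$ is onto.

**Lemma 2.2.** *Each $G_k$ is connected and solvable.*

*Proof.* The group embeds in $\mathrm{GL}_2(\mathbb C[x]/(x^k))$. Modulo $x$ it fixes the constant solution $1$. Its determinant is the character $\chi$ by which it acts on $\eta$. Thus $\ker\chi$ is unipotent, hence connected.

If $\chi$ has finite image, a power of $\eta$ is rational. Since $\eta>0$, the criterion for shift quotients shows that $\eta$ is rational, so $\chi=1$. Hence the image of $\chi$ is $\{1\}$ or $\mathbb C^*$. ∎

It follows that $\mathcal R=\bigcup_k\mathcal R_k$ is a domain. Let $\mathbb F$ and $\mathbb F_k$ be the fraction fields of $\mathcal R$ and $\mathcal R_k$, and let $G=\varprojlim G_k\subset\mathrm{GL}_2(\mathbb C[[x]])$. By connectedness, an element of $\mathbb F$ with finite $G$-orbit lies in $\mathbb C(n)$. In particular, $\mathbb C(n)$ is algebraically closed in $\mathbb F$.

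We regard a germ $f/g$, with $f,g\in\mathcal R$ and $g$ eventually nonzero, as an element of $\mathbb F$.

### 2.2. Darboux chains

By [3, Sections 3 and 4], the LU transform has

$$\hat\lambda_n=\mu_{n+1}\frac{u_n\sigma_{n+1}}{u_{n+1}\sigma_n},\qquad \hat\mu_n=\lambda_n\frac{u_{n+1}\sigma_{n-1}}{u_n\sigma_n},\qquad \hat\pi_n=\frac{C\sigma_n^2}{\lambda_n\pi_nu_nu_{n+1}} \tag{2.1}$$

for $n\ge1$. Here $u_n=Q_n(0)$, and $\sigma_n>0$ is an affine function of $\sum_{i\le n}\pi_iu_i^2$ determined by the new absorption rate. The map

$$y\mapsto\lambda\pi\,(u\,Ty-y\,Tu)/\sigma$$

sends independent solutions to independent solutions of the new equation.

For a UL transform the same formulas hold for large $n$, after a shift of index by one. In that case $u$ is a positive germ with $\mathcal Au=0$.

An *LU chain* is a sequence $\mathcal A=\mathcal A_0,\mathcal A_1,\dots$ of birth–death generators, each an LU transform of the preceding one, with any admissible absorption rates. An infinite LU chain always exists, since the new absorption rate may be taken to be zero. *UL chains* are defined in the same way.

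**Lemma 2.3.** *The rates of every process obtained from $\mathcal A$ by finitely many LU and UL transformations lie in $\mathbb F$.*

*Proof.* We prove by induction that the rates, the potential coefficients and the coefficients of all solutions lie in $\mathbb F$. Choose a solution $u+xv+\cdots$. Then

$$\nabla[\lambda\pi(v\,Tu-u\,Tv)]=\pi u^2,$$

so $\sigma\in\mathbb F$. Now apply (2.1) and the map on solutions. ∎

The *transcendence degree of a chain* is that, over $\mathbb C(n)$, of the subfield of $\mathbb F$ generated by its rates and their shifts.

If $y$ is a solution with eventually nonzero constant term, its *ratio* $w=\lambda\,Ty/y$ satisfies the Riccati equation

$$w_n+\frac{a_n}{w_{n-1}}=b_n-x. \tag{2.2}$$

We write $W_n=\lambda_nQ_{n+1}/Q_n$ for the ratio of $Q$.

**Lemma 2.4.** *For every infinite LU or UL chain there is a ratio whose coefficients are algebraic over the field of the chain. For an LU chain one can take $W$.*

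*Proof.* Consider one LU step. Put $q_n=W_n(0)>0$ and $e_n=b_n-q_n$. These are the rates of the conservative process with spectral measure $\psi$. Multiplying out the bidiagonal factors gives

$$b_n=q_n+e_n,\qquad a_n=q_{n-1}e_n,\qquad \hat b_n=q_n+e_{n+1},\qquad \hat a_n=q_ne_n. \tag{2.3}$$

So $q_n$ and $e_n$ are the roots of $z^2-b_nz+\hat a_n$, and are algebraic over the field of the rates.

Suppose $p_{n+1}=(b_n-x)p_n-a_np_{n-1}$. Then $\hat p_n=q_np_n-p_{n+1}$ satisfies the same recurrence with hats, and $\hat p_n-e_n\hat p_{n-1}=xp_n$. The quotients $w=Tp/p$ and $\hat w=T\hat p/\hat p$ therefore obey

$$w_n=q_n-\frac{x\hat w_{n-1}}{\hat w_{n-1}-e_n},\qquad \hat w_{n-1}=\frac{e_n}{1-x/(q_n-w_n)}. \tag{2.4}$$

The choice $p_n=\lambda_0\cdots\lambda_{n-1}Q_n$ gives $\hat p_n=x\hat\lambda_0\cdots\hat\lambda_{n-1}\hat Q_n$. Hence (2.4) links $W$ and $\hat W$. Comparing coefficients of $x$ in $\hat p_n-e_n\hat p_{n-1}=xp_n$ also gives $\hat q_{n-1}>e_n$.

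For an LU chain, the first formula in (2.4) determines $W$ modulo $x^{j+1}$ from $\hat W$ modulo $x^j$ and $q,e$. Induction on $j$ proves the claim.

For a UL chain, $\mathcal A_k$ is an LU transform of $\mathcal A_{k+1}$. Let $q^{(k)},e^{(k)}$ belong to $\mathcal A_k$. By (2.3), the Riccati equation of $\mathcal A_k$ has a solution with constant term $e^{(k+1)}_{n+1}$. This term is smaller than $q^{(k)}_n$, so the second formula in (2.4) applies. It produces a solution for $\mathcal A_{k-1}$ with constant term $e^{(k)}_{n+1}$.

After $k$ such steps we have a solution for $\mathcal A$. Its class modulo $x^{k+1}$ is expressed rationally by the $q^{(i)},e^{(i)}$, and does not change if we start further along the chain. The $x$-adic limit as $k\to\infty$ is the required ratio. ∎

## 3. Formal solutions with rational coefficients

**Proposition 3.1.** *Suppose the coefficients of some ratio $w$ generate a field of finite transcendence degree over $\mathbb C(n)$. Then (2.2) has a solution in $\mathbb C(n)[[\xi]]$ with nonzero constant term, where $\xi$ is a root of $x$.*

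*Proof.* Write $w=\lambda\,Ty/y$. Choose $k$ so that $\mathbb F_k$ contains a transcendence basis of that field, and put $H=\ker(G\to G_k)$.

Each coefficient of $w$ is algebraic over $\mathbb F_k$, so it has a finite $H$-orbit. The image of $H$ in any $G_l$ is closed and unipotent, hence connected. Thus $H$ fixes $w$, and therefore the line $Ky$. Being normal, it fixes every line in the $G$-orbit of $Ky$.

If this orbit has at least three elements, $H$ consists of scalar matrices. Then $G$ is solvable by Lemma 2.2. Apply the Lie–Kolchin theorem to the identity component of its Zariski closure: a subgroup of finite index in $G$ fixes a line over $\overline K$. If the orbit has fewer than three elements, this conclusion is immediate.

The fixed line is spanned by a solution $y^*\in\mathbb F((\xi))$ for some root $\xi$ of $x$. The coefficients of $w^*=\lambda\,Ty^*/y^*$ have finite $G$-orbits, so they lie in $\mathbb C(n)$. The two terms on the left of (2.2) have opposite $\xi$-orders, and their sum has order zero. Hence $w^*$ has order zero. ∎

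Let $\lambda^*$ be the constant term of $w^*$, and set

$$\mu^*=b-\lambda^*,\qquad \mathcal D=\lambda^*\Delta-\mu^*\nabla.$$

By (2.2), $\lambda^*(n-1)\mu^*(n)=a(n)$. Thus $\mathcal D=h^{-1}\mathcal Ah$, where $h$ is hypergeometric and $Th/h=\lambda^*/\lambda$. This is a formal Doob transform, possibly with complex coefficients.

It has the same $a$ and $b$ as $\mathcal A$. So $\lambda^*/n^d,\mu^*/n^d$ have the same pair of limits as $\lambda/n^d,\mu/n^d$, up to order.

Fix an integer $N$ such that $\lambda^*$ and $\mu^*$ have no zeros or poles in $|\operatorname{Re}n|\ge N$. Iterating the equation $(\mathcal D+x)y=0$ gives, for every $J\in\mathbb Z$,

$$y(n+J)=p_J(n,x)\,y(n)+\tilde p_J(n,x)\,y(n+1),\qquad p_J,\tilde p_J\in\mathbb C(n)[x]. \tag{3.1}$$

**Lemma 3.2.** *The equation $(\mathcal D+x)y=0$ has a solution $y\in1+x\,\mathbb C(n)[[x]]$. If $w^*\in\mathbb C(n)[[x]]$, one can take $\lambda^*Ty/y=w^*$.*

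*Proof.* Write $r=w^*/\lambda^*=1+\sum_{j\ge1}r_j\xi^j$. By (2.2), $\lambda^*r_j(n)-\mu^*r_j(n-1)$ is a polynomial in $\mu^*$ and the $r_i(n-1)$ with $i<j$. Consider a rightmost and a leftmost pole of $r_j$. Induction on $j$ shows that no $r_j$ has a pole in $|\operatorname{Re}n|\ge N$.

Take $\nu$ and $J$ with $\operatorname{Re}\nu\le-N$ and $\operatorname{Re}\nu+J\ge N$. Put $\Pi(n)=r(n)\cdots r(n+J-1)$. The recurrences (3.1) become

$$\Pi=p_J(n)+\tilde p_J(n)\,r(n),\qquad 1/\Pi=p_{-J}(n+J)+\tilde p_{-J}(n+J)\,r(n+J).$$

At $n=\nu+\varepsilon$, both expressions lie in $\mathbb C[[\varepsilon,\xi]][1/\varepsilon]$. Since $\varepsilon$ is prime in $\mathbb C[[\varepsilon,\xi]]$, the series $\Pi$ is a power of $\varepsilon$ times a unit. As $\Pi=1$ at $\xi=0$, it is a unit.

Hence the coefficients of $\log\Pi$ are regular at $\nu$. This says that the polar parts of each coefficient of $\log r$ sum to zero on $\nu+\mathbb Z$. Therefore

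$$\log r=\Delta\sum_{j\ge1}F_j\xi^j,\qquad F_j\in\mathbb C(n).$$

The series $\exp\sum_jF_j\xi^j$ solves $(\mathcal D+x)y=0$. So does its part containing only integer powers of $x$. ∎

**Lemma 3.3.** *Let $y=\sum_jc_j(n)(-x)^j\in\mathbb C(n)[[x]]$ be a nonzero solution of $(\mathcal D+x)y=0$.*

1. *The $c_j$ have a common denominator $D(n)$, and no poles in $|\operatorname{Re}n|\ge N$.*
2. *If $d=1$ and the rates are balanced, then $\deg c_j\le j+C$ for a constant $C$.*
3. *In all other cases allowed by (1.1), $Ty/y\in K(n)$.*

*Proof.* We have $\mathcal Dc_j=c_{j-1}$, with $c_{-1}=0$. The argument with extreme poles again excludes poles in $|\operatorname{Re}n|\ge N$. By (3.1), $y(n)$ is a combination of $y(n+2N)$ and $y(n+2N+1)$ with coefficients in $\mathbb C(n)[x]$. This gives the common denominator.

Write $\mathcal D=(\lambda^*-\mu^*)\Delta+\mu^*\Delta\nabla$, and let $f$ be rational of degree $k$.

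- For unbalanced rates, $\deg\mathcal Df=k+d-1$ unless $k=0$.
- For balanced rates, write $\lambda^*\sim cn^d$ and $\lambda^*-\mu^*=c\delta n^{d-1}+O(n^{d-2})$. Then

$$\mathcal Dn^k=c\,k(k-1+\delta)\,n^{k+d-2}+\text{lower terms}. \tag{3.2}$$

This proves (2). It also bounds $\deg c_j$ uniformly when $d\ge2$, or when $d=1$ and the rates are unbalanced. In those cases $Dy\in K[n]$, which gives (3).

It remains to treat unbalanced rates with $d=0$. The limits satisfy $\lambda^*_\infty\ne\mu^*_\infty$, so there is $z\in1+x\mathbb C[[x]]$ with

$$\lambda^*_\infty z+\mu^*_\infty/z=\lambda^*_\infty+\mu^*_\infty-x.$$

The series $f=z^{-n}y\in D^{-1}\mathbb C[n][[x]]$ is annihilated by

$$\lambda^*zT+\mu^*z^{-1}T^{-1}-b+x=\mathcal D+\sum_{i\ge1}x^i\mathcal D_i.$$

The coefficients of each $\mathcal D_i$ are bounded and their sum tends to zero. So $\mathcal D_i$ lowers degrees by at least one, while $\mathcal D$ lowers every nonzero degree by exactly one. By induction the coefficients of $f$ have degree at most $0$. Thus $f\in K(n)$, and $Ty/y=z\,Tf/f\in K(n)$. ∎

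## 4. Processes of $M/M/1$ type

**Proposition 4.1.** *If (2.2) has a solution rational in $n$ over a field containing $\mathbb C(x)$, the process is of $M/M/1$ type.*

*Proof.* Specializing the coefficients by the Nullstellensatz, we obtain a solution $w\in\overline{\mathbb C(x)}(n)$. Let $E$ be the finite extension of $\mathbb C(x)$ generated by the coefficients of $w$, written in lowest terms with monic denominator. Distinct embeddings of $E$ into Puiseux series at $x=\infty$ give distinct solutions of (2.2) in a field $\mathbb C(n)((x^{-1/k}))$.

In that field a solution must have degree $1$ or $-1$ in $x$. It is then determined by iteration, so there are exactly two solutions:

$$w_+(n)=b_n-x-\cfrac{a_n}{b_{n-1}-x-\cfrac{a_{n-1}}{b_{n-2}-x-\cdots}},\qquad w_-(n)=\cfrac{a_{n+1}}{b_{n+1}-x-\cfrac{a_{n+2}}{b_{n+2}-x-\cdots}}.$$

An infinite $J$-fraction with nonzero partial numerators is not rational in $x$ [15]. Hence $E$ is quadratic, and $w$ and its conjugate $w'$ correspond to $w_\pm$.

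For a large integer $n$, the series $w_-(n)$ lies in $E$. So does the expansion of $m$ at infinity, which is $1/(b_0-x-a_1/(b_1-x-\cdots))$. An algebraic Laurent series converges, so the moments of $\psi$ grow at most geometrically. Thus $\psi$ has compact support and the rates are bounded.

Subtracting the equations for $w$ and $w'$ gives

$$\frac{(w-w')(n)}{(w-w')(n-1)}=\frac{a_n}{(ww')(n-1)}.$$

Therefore $ww'\sim a$ at $n=\infty$. Conjugates have equal degree in $n$, so both $w$ and $a/w$ have degree $\frac12\deg a\le0$. The left side of (2.2) has the nonzero limit $b_\infty-x$, so $\deg a=0$.

Consequently $\lambda_\infty\mu_\infty>0$, and $\zeta=w(\infty)\in E$ satisfies

$$\zeta+\frac{\lambda_\infty\mu_\infty}{\zeta}=\lambda_\infty+\mu_\infty-x. \tag{4.1}$$

Hence $E=\mathbb C(\zeta)$, which is the field in Definition 2.1. ∎

**Proposition 4.2.** *For a process of $M/M/1$ type, $\mathbb F\subset\mathbb C(n,\omega)$ with $\omega_n=(\lambda_\infty/\mu_\infty)^n$.*

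*Proof.* Parametrize $x$ by (4.1), with $\zeta\to0$ as $x\to\infty$. The functions

$$f_n=\int \frac{Q_n(t)}{t-x}\,d\psi(t)=Q_n(x)m(x)+\text{polynomial}$$

satisfy the recurrence for $n\ge1$ and are rational in $\zeta$. Each vanishes to order exactly $n+1$ at $\zeta=0$, and has a pole of order at most $n+C$ at $\zeta=\infty$. Its other poles are bounded by those of $m$.

Thus $f_n=g(\zeta)\zeta^nP_n(\zeta)$, where $g$ is fixed and the $P_n$ are polynomials of bounded degree with no factor common to all of them. Then $P_n(0)\ne0$, and the recurrence shows that consecutive $P_n$ are coprime.

The series $w_-(n)=\lambda_n\zeta P_{n+1}/P_n$ has Taylor coefficients in $\zeta$ that are rational in $n$. Its Hankel determinants of large order vanish at all large integers $n$, hence identically. By Kronecker's criterion, $w_-\in\mathbb C(n,\zeta)$.

Let $P(n,\zeta)$ be its reduced denominator, normalized by $P(n,0)=1$. The fraction remains reduced at all large integers. So $P_n=\kappa_nP(n,\zeta)$, and $\kappa_n=P_n(0)$ is hypergeometric.

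Therefore $\kappa_n\zeta^nP(n,\zeta)$ solves the recurrence for either root $\zeta$ of (4.1). At $x=0$ the roots are $\lambda_\infty$ and $\mu_\infty$, which are distinct by (1.1). Expanding in $x$, we obtain nonzero solutions in

$$\kappa_n\lambda_\infty^n\,\mathbb C(n)[[x]]\qquad\text{and}\qquad\kappa_n\mu_\infty^n\,\mathbb C(n)[[x]].$$

They are independent over $K$, so they span all solutions. The germ $1$ is the constant term of a solution. Hence one of $\kappa_n\lambda_\infty^n$ and $\kappa_n\mu_\infty^n$ is rational, and the result follows. ∎

## 5. Processes of Laguerre type

In this section $\mathcal D=\lambda^*\Delta-\mu^*\nabla$ has balanced rational coefficients with $d=1$. After rescaling time, $\lambda^*\sim\mu^*\sim n$. We write $n^{\underline j}=n(n-1)\cdots(n-j+1)$ and use

$$\mathcal L_{\gamma,0}\,n^{\underline j}=j(j+\gamma-1)\,n^{\underline{j-1}},\qquad n\nabla\,n^{\underline j}=j\,n^{\underline j}. \tag{5.1}$$

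**Proposition 5.1.** *If $(\mathcal D+x)y=0$ has a solution $y\in1+x\mathbb C(n)[[x]]$, then $\mathcal DB=B\mathcal L_{\alpha,\beta}$ for some $\alpha,\beta$ and some operator $B\ne0$. If $y(n,x)$ is a polynomial of degree $n$ in $x$ at all large integers $n$, one can take $\beta\in\mathbb Z$.*

*Proof.* **Step 1: polynomial values on a half-line.** Since $\deg\mu^*=1$, the orders of $\mu^*$ have positive sum on some class $\theta+\mathbb Z$. Choose $\theta$ and $J$ with $\operatorname{Re}\theta\ge N$ and $\operatorname{Re}\theta-J\le-N$.

The coefficient of $x^J$ in $p_{-J}$ is $\pm1/(\mu^*(n)\cdots\mu^*(n-J+1))$, which has a pole at $\theta$. On the other hand, $y(n-J)$, $y(n)$ and $y(n+1)$ are regular there. The leading polar part of (3.1) is thus a nontrivial linear relation over $\mathbb C[x]$ between $y(\theta,x)$ and $y(\theta+1,x)$.

After multiplying $y$ by a unit of $\mathbb C[[x]]$, both are polynomials. The recurrence then gives $\deg_xy(\theta+l,x)\le l+C$ for all $l\ge0$. Under the additional hypothesis we simply take $\theta$ to be a large integer.

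Translate $n$ so that $\theta$ becomes the integer $C$. The coefficient $c_j$ now vanishes at $n=C,\dots,j-1$. By Lemma 3.3, after multiplying $D$ by $n^{\underline C}$, we can write

$$c_j=n^{\underline j}f_j,\qquad 0\ne f_j\in V.$$

Here $V$ is the fixed finite-dimensional space of functions $P/D$ with $P$ a polynomial of bounded degree.

**Step 2: a recurrence in $j$.** We have $\mathcal D(n^{\underline j}f)=n^{\underline{j-1}}\mathcal M_jf$, where

$$\mathcal M_s=(n+1)\lambda^*T-(n-s+1)(\lambda^*+\mu^*)+\frac{(n-s)(n-s+1)}{n}\,\mu^*T^{-1}.$$

In particular, $\mathcal M_jf_j=f_{j-1}$. Treat $s$ as an indeterminate. By (3.2),

$$\mathcal M_sn^k=(s+k)(s+k-1+\delta)\,n^k+\text{lower terms},$$

so $\mathcal M_s$ preserves degrees in $n$.

Let $U_l$ consist of those $f\in V\otimes\mathbb C(s)$ for which

$$\mathcal M_{s-i+1}\cdots\mathcal M_sf\in V\otimes\mathbb C(s),\qquad 1\le i\le l.$$

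These are linear equations with coefficients polynomial in $s$. At every integer $s=j\ge l$ they have the nonzero solution $f_j$. Hence $U_l\ne0$, and the decreasing intersection $U=\bigcap_lU_l$ is nonzero.

The map $f(n,s)\mapsto\mathcal M_{s+1}f(n,s+1)$ preserves $U$ and preserves degrees in $n$. The elements of $U$ of least degree $k$ span a line over $\mathbb C(s)$. Choose a generator $f$ whose coordinates are coprime polynomials in $s$. Then

$$\mathcal M_sf(n,s)=\kappa(s)f(n,s-1), \tag{5.2}$$

and coprimality forces $\kappa$ to be a polynomial.

If $\ell(s)$ is the leading coefficient of $f$ at $n=\infty$, then

$$\kappa(s)=(s+k)(s+k-1+\delta)\,\frac{\ell(s)}{\ell(s-1)}.$$

Summing orders on each class modulo $\mathbb Z$, we find $\kappa(s)=(s+u)(s+u+\gamma-1)$, with $u\in\mathbb Z$ and $\gamma\in\delta+\mathbb Z$.

**Step 3: the operator $B$.** Write $f=\sum_ig_i(n)s^i$, and define

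$$B=\sum_ig_i(n)\,(n\nabla)^i\,\frac{\Gamma(n+1)}{\Gamma(n+u+1)}\,T^u.$$

By (5.1), $B\,n^{\underline{j+u}}=n^{\underline j}f(n,j)$ for large $j$, so $B\ne0$. By (5.1) and (5.2), the operator $\mathcal DB-B\mathcal L_{\gamma,0}$ annihilates $n^{\underline{j+u}}$ for all large $j$. A nonzero operator has finite-dimensional kernel, so this one is zero. Undoing the translation proves the proposition. ∎

Put $F_\alpha=(n+\alpha-1)-(n+\beta)T^{-1}$. A direct calculation gives

$$\mathcal L_{\alpha,\beta}=\Delta F_\alpha=F_{\alpha+1}\Delta. \tag{5.3}$$

Composing $B$ on the right with $\Delta$, $F_{\alpha+1}$ or $T^{\pm1}$, we can therefore change $\alpha$ and $\beta$ by arbitrary integers. The kernel of $F_\alpha$ is spanned by

$$\Omega_n=\frac{\Gamma(n+\beta+1)}{\Gamma(n+\alpha)},$$

which is rational exactly when $\alpha-\beta\in\mathbb Z$.

**Lemma 5.2.** *Suppose $\mathcal DB=B\mathcal L$, where $\mathcal L=\mathcal L_{\alpha,\beta}$ and $B\ne0$.*

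1. *Both $\lambda^*/(n+\alpha)$ and $\mu^*/(n+\beta)$ are shift quotients. In particular, $\alpha$ and $\beta$ are real if $\mathcal D$ is real.*
2. *One can choose $B$ so that $B'B=\mathcal L^k$, $BB'=\mathcal D^k$ and $B'\mathcal D=\mathcal LB'$, for some operator $B'$ and some $k\ge0$.*
3. *If $\alpha-\beta\notin\mathbb Z$, then $\mathcal D=\mathcal L_{\alpha',\beta'}$ with $\alpha'-\alpha,\ \beta'-\beta\in\mathbb Z$.*

*Proof.* For (1), compare the highest and the lowest powers of $T$. The classes $-\alpha+\mathbb Z$ and $-\beta+\mathbb Z$ are then determined by $\lambda^*$ and $\mu^*$, so they are stable under conjugation when $\mathcal D$ is real.

For (2), take $B$ of least order. Its kernel in $\mathcal S$ has dimension equal to that order and is invariant under $\mathcal L$. Let $\varphi$ be an eigenvector in this kernel, with eigenvalue $-x_0$.

Divide $B$ on the right by $\mathcal L+x_0$. By minimality the remainder is nonzero. It has order at most one and annihilates $\varphi$, so $\varphi$ is hypergeometric. The rational function $r=T\varphi/\varphi$ satisfies

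$$(n+\alpha)(r(n)-1)+(n+\beta)\left(\frac1{r(n-1)}-1\right)=-x_0.$$

This forces $r\to1$. The left side then tends to zero, so $x_0=0$.

Hence some $\mathcal L^k$ annihilates $\ker B$, and right division gives $\mathcal L^k=B'B$. The other two identities follow by cancelling $B$ on the right in $BB'B=\mathcal D^kB$ and $B'\mathcal DB=\mathcal LB'B$.

For (3), minimize the order of $B$ also over integer changes of $\alpha$. If the order is positive, $\ker B$ contains a hypergeometric $\varphi$ with $\mathcal L\varphi=0$. This is a multiple of $1$ or of $\Omega$, so $B$ is right divisible by $\Delta$ or by $F_\alpha$. By (5.3) the quotient intertwines $\mathcal D$ with $\mathcal L_{\alpha\pm1,\beta}$, contradicting minimality.

Thus $B=R(n)T^i$ and $\mathcal D=R\,\mathcal L_{\alpha+i,\beta+i}R^{-1}$. Since $\mathcal D1=0$, the rational function $1/R$ is annihilated by $\mathcal L_{\alpha+i,\beta+i}$. It is therefore constant. ∎

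**Proposition 5.3.** *For a process of Laguerre type, $\mathbb F\subset\mathbb C(n,\omega)$. Here $\omega=\Omega$ if $\alpha-\beta\notin\mathbb Z$, and $\omega_n=(\Gamma'/\Gamma)(n+\beta+1)$ otherwise.*

*Proof.* Rescale so that $c=1$. By Lemma 5.2(2), $B$ maps independent solutions for $\mathcal L_{\alpha,\beta}$ to independent solutions for $\mathcal A$. So it suffices to treat $\mathcal L_{\alpha,\beta}$.

If $\gamma=\alpha-\beta\notin\mathbb Z$, then by (5.1) and the identity $\Omega^{-1}\mathcal L_{\alpha,\beta}\Omega=\mathcal L_{\beta+1,\alpha-1}$, a basis of solutions is

$$\sum_{j\ge0}\frac{(n+\beta)^{\underline j}}{j!\,(\gamma)_j}(-x)^j,\qquad \Omega_n\sum_{j\ge0}\frac{(n+\alpha-1)^{\underline j}}{j!\,(2-\gamma)_j}(-x)^j. \tag{5.4}$$

If $\gamma\in\mathbb Z$, we may take $\gamma=1$. The functions

$$\phi_s=\frac{\Gamma(n+\beta+1)}{\Gamma(n+\beta-s+1)\,\Gamma(s+1)^2}$$

satisfy $\mathcal L_{\alpha,\beta}\phi_s=\phi_{s-1}$ and have a double zero at $s=-1$. So $\sum_j\phi_j(-x)^j$ and $\sum_j\partial_s\phi_s|_{s=j}(-x)^j$ form a basis. Their coefficients lie in $\mathbb C(n)+\mathbb C(n)\omega$. ∎

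## 6. Classification of the Darboux chains

**Theorem 6.1.** *Let $\mathcal A$ have rational rates satisfying (1.1).*

1. *Suppose $\mathcal A$ is of $M/M/1$ type or of Laguerre type. Then the rates of every process obtained by finitely many LU and UL transformations are, for large $n$, rational functions of $n$ and the single sequence $\omega_n$ of Proposition 4.2 or 5.3.*
2. *Otherwise, every infinite LU chain and every infinite UL chain starting at $\mathcal A$ has infinite transcendence degree.*

*A process is of Laguerre type with $\alpha-\beta\notin\mathbb Z$ if and only if its rates are eventually $c(n+\alpha')$ and $c(n+\beta')$, with $\alpha'-\beta'\notin\mathbb Z$.*

*Proof.* Part (1) follows from Lemma 2.3 and Propositions 4.2 and 5.3. The last assertion follows from Lemma 5.2(3).

For (2), suppose an infinite chain has finite transcendence degree. By Lemma 2.4, so does the field generated by the coefficients of some ratio. Proposition 3.1 and Lemma 3.2 then provide $\mathcal D=h^{-1}\mathcal Ah$ and a solution $y\in1+x\mathbb C(n)[[x]]$ of $(\mathcal D+x)y=0$.

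Unless the rates are balanced with $d=1$, Lemma 3.3(3) shows that $\lambda^*Ty/y$ is a solution of (2.2) in $K(n)$. The process is then of $M/M/1$ type by Proposition 4.1.

In the remaining case, Proposition 5.1 gives $\mathcal DB=cB\mathcal L_{\alpha,\beta}$. If $h$ is rational, the operator $hB$ shows that $\mathcal A$ is of Laguerre type.

Suppose $h$ is not rational. Then $g=\Delta(1/h)$ is a nonzero rational multiple of $1/h$, so it is not rational either. Since $\mathcal D(1/h)=0$, we have $g(n)/g(n-1)=\mu^*/\lambda^*$. Hence $\mu^*/\lambda^*$ is not a shift quotient, and $\alpha-\beta\notin\mathbb Z$ by Lemma 5.2(1).

By Lemma 5.2(3), we may assume that $\mathcal D=c\mathcal L_{\alpha,\beta}$. Then $1/h$ is a multiple of $\Omega$, and $\mathcal A=c\mathcal L_{\beta+1,\alpha-1}$ on germs. So $\mathcal A$ is again of Laguerre type. ∎

Since $\mathbb C(n)$ is algebraically closed in $\mathbb F$, a chain has transcendence degree zero exactly when all its rates are rational. For LU chains this can be read from the spectral measure.

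**Theorem 6.2.** *Let $\mathcal A$ have rational rates satisfying (1.1). Some infinite LU chain starting at $\mathcal A$ has only rational rates if and only if*

$$d\psi(x)=Cx^\alpha e^{-x/c}\,dx+M\delta_0(dx), \tag{6.1}$$

*where $C,c>0$, $\alpha>-1$, $M\ge0$, and either $M=0$ or $\alpha\in\mathbb N_0$.*

*Proof.* If (6.1) holds, the $k$-th conservative transform, $k\ge1$, has spectral measure proportional to $x^{\alpha+k}e^{-x/c}dx$. Its rates are $c(n+\alpha+k+1)$ and $cn$.

Conversely, suppose such a chain exists. Lemma 2.4 gives $W\in\mathbb C(n)[[x]]$. Apply Lemma 3.2 with $w^*=W$, so that $\mathcal D=q\Delta-e\nabla$. The resulting solution has the same ratio as $y_n=Q_n(x)/Q_n(0)$. Hence $y\in\mathbb C(n)[[x]]$.

Running the recurrence backwards shows that the coefficients of $y_n$ agree with their rational expressions for all $n$ beyond one fixed threshold.

In the cases of Lemma 3.3(3) we would have $W\in K(n)$. Its values at large integers lie in $\mathbb C(x)$, so interpolation would give $W\in\mathbb C(n,x)$. This is impossible, since $W_n$ has degree $n+1$ as a rational map of $x$.

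So the rates are balanced with $d=1$, and we rescale to $c=1$. By Proposition 5.1 and Lemma 5.2, we have operators $B,B'$ as in Lemma 5.2(2) for $\mathcal L=\mathcal L_{\gamma,0}$. We may assume $\gamma>0$, and $\gamma=1$ if $\gamma$ is an integer. The only rational solutions of $\mathcal Lf=0$ are then the constants.

Let $\ell_n={}_1F_1(-n;\gamma;x)$. These Laguerre polynomials are orthogonal for $d\nu=x^{\gamma-1}e^{-x}dx$. The series $B'y\in\mathbb C(n)[[x]]$ is annihilated by $\mathcal L+x$. Subtracting multiples of $\ell$ order by order gives

$$B'y=g(x)\,\ell,\qquad (-x)^ky=g(x)\,B\ell,\qquad g\in\mathbb C[[x]].$$

Consecutive orthogonal polynomials are coprime. The first identity therefore shows that $g$ is a polynomial, and the second that it divides $x^k$. So $g$ is a nonzero multiple of $x^i$, with $i\le k$.

For large $n$, orthogonality now gives

$$\int x^i\ell_n\,d\psi=0,\qquad \int x^{k-i}y_n\,d\nu=0.$$

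A functional annihilating all but finitely many members of an orthogonal polynomial basis is a polynomial multiple of the orthogonality functional. Thus, as functionals on polynomials,

$$x^i\psi=\rho_1\nu,\qquad x^{k-i}\nu=\rho_2\psi,$$

for polynomials $\rho_1,\rho_2$. It follows that $\rho_1\rho_2=x^k$, so $\rho_1$ is a monomial. Laguerre weights are determined by their moments, so $x^i\psi=\rho_1\nu$ as measures. Hence $\psi$ has the form (6.1) for some $\alpha>-1$ and $M\ge0$.

Let $M'$ be the quotient of $M$ by the mass of the continuous part. Put $\Sigma_n=(\alpha+2)_n/n!$ and $\Sigma_{-1}=0$. Then

$$q_n=(n+\alpha+1)\frac{1+M'\Sigma_{n-1}}{1+M'\Sigma_n},\qquad e_n=n\,\frac{1+M'\Sigma_n}{1+M'\Sigma_{n-1}}. \tag{6.2}$$

Indeed, these formulas give the correct first moment $q_0$. They also give the same $q_n+e_{n+1}$ and $q_ne_n$ as for $M'=0$, as (2.3) requires, and these data determine $q$ and $e$.

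If $M>0$ and $\alpha\notin\mathbb N_0$, then $1$ and $\Sigma_n$ are linearly independent over $\mathbb C(n)$. In that case $q_n$ is not rational, contradicting $W\in\mathbb C(n)[[x]]$. ∎

Formula (6.2), scaled by $c$, also shows that every measure in Theorem 6.2 belongs to a conservative process with rational rates.

## 7. Examples

**Corollary 7.1.** *Suppose the rates are eventually polynomial in $n$, and not eventually equal to the same constant. An infinite LU or UL chain has finite transcendence degree if and only if the rates are eventually constant, or eventually linear with equal slopes.*

*Proof.* Condition (1.1) holds. Eventually constant rates are of $M/M/1$ type, by the continued fraction for $m$. Linear rates with equal slopes are of Laguerre type, with $B=1$. Conversely, the first type has bounded rates, and the second has $\lambda_n\sim\mu_n\sim cn$ by Lemma 5.2(1). ∎

So the $M/M/s$ queues with nonzero drift stay in closed form under any number of transformations. By contrast, no finite list of sequences suffices to express rationally all the LU transforms of the $M/M/\infty$ queue. The same holds for noncritical linear processes and for all processes with quadratic rates.

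**Corollary 7.2.** *Let $\mathcal A$ be conservative, with rational rates satisfying (1.1), and let $\tau_{n+1}$ be the hitting time of $n+1$. For the two types of Definition 2.1, each moment $\mathbb E_n[\tau_{n+1}^j]$ is eventually rational in $n$ and $\omega_n$. Otherwise, infinitely many of these sequences are algebraically independent over $\mathbb C(n)$.*

*Proof.* For small $x$ we have $\mathbb E_n[e^{x\tau_{n+1}}]=Q_n(x)/Q_{n+1}(x)=\lambda_n/W_n(x)$ [11]. The moments therefore generate the same subfield of $\mathbb F$ as the coefficients of $W$. Apply Propositions 4.2 and 5.3, and the proof of Theorem 6.1(2) with the ratio $W$. ∎

**Remark 7.3.** The rates of a process of $M/M/1$ type need not be eventually constant. For

$$\lambda_n=\frac{4(n+2)^2}{(n+1)(n+3)},\qquad \mu_n=\frac{n(n+3)}{(n+1)(n+2)},$$

the recurrence has, for $n\ge1$, the solution

$$z^n\,\frac{2(n+2)z-n-3}{n+1},\qquad 4z+\frac1z=5-x.$$

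Proposition 4.1 therefore applies.

**Remark 7.4.** No fixed number of steps can replace the infinite chain in Theorem 6.2. Take $\mu_0=0$, $\lambda_n=n+\beta+\gamma$ and $\mu_n=n+\beta$ for $n\ge1$, with $\beta>0$ not an integer and $\gamma\ge3$ an integer.

Both series (5.4) are defined and rational through order $x^{\gamma-2}$. By (2.4), the first $\gamma-2$ conservative transforms have rational rates. They cannot all have rational rates, since Proposition 5.1 and Lemma 5.2(1) would then force $\beta\in\mathbb Z$.

**Remark 7.5.** Condition (1.1) cannot be dropped. Let $\alpha>0$, let $D$ be any polynomial positive on $\mathbb N_0$, and take

$$\lambda_n=\frac{n+\alpha}{D(n)},\qquad \mu_n=\frac{n}{D(n)}.$$

By (5.1), $\mathcal L_{\alpha,0}$ maps $n\mathbb C[n]$ onto $\mathbb C[n]$. The equations $\mathcal L_{\alpha,0}c_j=Dc_{j-1}$ then show that every Taylor coefficient of $Q_n(x)$ is a polynomial in $n$. By (2.4), all the conservative LU transforms have rational rates. If $\deg D\ge2$, the rates tend to zero and the process is of neither type.

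## 8. Concluding remarks

For rational rates satisfying (1.1), the closed forms found for the $M/M/1$ queue in [3] persist under every iteration. Only processes of $M/M/1$ type and of Laguerre type have this property. Allowing finitely many additional special functions does not enlarge the list, because the transcendence degree jumps from one to infinity.

We have not classified bounded rational rates with vanishing drift. Proposition 3.1 and Lemma 3.2 remain valid for them, but Remark 7.5 shows that the answer must include families depending on an arbitrary polynomial. It is also open whether, outside the two types, all but finitely many steps of an LU chain introduce a new transcendental sequence.

## References

1. S. A. Abramov, *On the summation of rational functions*, USSR Comput. Math. Math. Phys. 11 (1971), 324–330.
2. P. B. Acosta-Humánez, J. A. Capitán and J. J. Morales-Ruiz, *Integrability of stochastic birth-death processes via differential Galois theory*, arXiv:1901.06266.
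3. J. Arcia-Manoleskos and M. Domínguez de la Iglesia, *LU-type factorizations and Darboux transformations for continuous-time birth–death processes*, arXiv:2601.14074.
4. J. Arcia-Manoleskos and M. Domínguez de la Iglesia, *Darboux transformations of birth-death processes with linear and quadratic rates*, arXiv:2611.07974.
5. B. Bakalov, E. Horozov and M. Yakimov, *Bispectral algebras of commuting ordinary differential operators*, Comm. Math. Phys. 190 (1997), 331–373.
6. K. Castillo and B. Shapiro, *The solution of the Bochner–Krall problem*, arXiv:2611.11742.
7. J. J. Duistermaat and F. A. Grünbaum, *Differential equations in the spectral parameter*, Comm. Math. Phys. 103 (1986), 177–240.
8. F. A. Grünbaum, L. Haine and E. Horozov, *Some functions that generalize the Krall–Laguerre polynomials*, J. Comput. Appl. Math. 106 (1999), 271–297.
9. F. A. Grünbaum and M. D. de la Iglesia, *Stochastic LU factorizations, Darboux transformations and urn models*, arXiv:1706.02617.
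10. C. Hardouin and M. F. Singer, *Differential Galois theory of linear difference equations*, Math. Ann. 342 (2008), 333–377.
11. S. Karlin and J. McGregor, *The differential equations of birth-and-death processes, and the Stieltjes moment problem*, Trans. Amer. Math. Soc. 85 (1957), 489–546; *The classification of birth and death processes*, ibid. 86 (1957), 366–400.
12. M. Petkovšek, H. S. Wilf and D. Zeilberger, *A = B*, A K Peters, 1996.
13. M. van der Put and M. F. Singer, *Galois Theory of Difference Equations*, Lecture Notes in Math. 1666, Springer, 1997.
14. H. Rutishauser, *Der Quotienten-Differenzen-Algorithmus*, Z. Angew. Math. Phys. 5 (1954), 233–251.
15. H. S. Wall, *Analytic Theory of Continued Fractions*, Van Nostrand, 1948.
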